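# The Spectrum of Head–Body Equivalences Between Two Propositional Answer-Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two answer-set programs are $\langle H,B\rangle$-equivalent if no context with head atoms from $H$ and body atoms from $B$ tells them apart. This notion, due to Woltran, has been studied for given alphabets. We fix the programs instead and ask what their *spectrum*, the set of all pairs $\langle H,B\rangle$ for which they are equivalent, can look like. We consider finite propositional disjunctive programs, with alphabets ranging over the subsets of a finite interface. If the programs may have local atoms outside the interface, four closure laws characterize the spectra. Without local atoms, these laws still derive every valid implication from a set of such equivalences to a further one. To realize all spectra over $n$ interface atoms, $\gamma n\pm O(\log n)$ local atoms are necessary and sufficient, where $\gamma\approx0.773$ is the positive fixed point of the binary entropy function. We also characterize the spectra of normal and of positive programs, for which five and zero local atoms suffice, respectively. In particular, two normal programs that are equivalent for a head alphabet have a greatest body alphabet for it. Deciding whether there is a body alphabet of a given size under which two programs are equivalent is coNP-complete for normal programs and $\Sigma^P_3$-complete in general.

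## 1 Introduction

Since Lifschitz, Pearce, and Valverde (2001) introduced strong equivalence, the replacement of one logic program by another has been studied relative to a class of contexts. Strong equivalence admits all programs as contexts, uniform equivalence admits sets of facts (Eiter and Fink 2003), and their relativized versions restrict the atoms a context may use (see Eiter et al. 2007). Woltran (2008) placed these notions in a single family. Programs $P$ and $Q$ are $\langle H,B\rangle$-equivalent if $P\cup R$ and $Q\cup R$ have the same answer sets for every $R$ with head atoms from $H$ and body atoms from $B$.

Later work treated cofinite alphabets and other semantics (Truszczyński and Woltran 2009), as well as arbitrary theories (Fink 2011). Relativization has also been connected to forgetting (Saribatur and Woltran 2024). In these works, the alphabets are given. Yet the first example of Woltran (2008) suggests the opposite view: it takes two programs that are uniformly but not strongly equivalent, and lists alphabets for which they are equivalent and alphabets for which they are not. We call the complete list of the former the *spectrum* of the two programs. To our knowledge, the following question has not been considered:

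> Given a finite set $V$ of interface atoms, which sets of pairs $\langle H,B\rangle$ with $H,B\subseteq V$ are spectra?

Our main contribution is an answer for finite propositional programs, which may use *local* atoms outside $V$. Three laws are evident: spectra are closed under shrinking the alphabets, body atoms are useless without head atoms, and the rule $a\leftarrow a$ is useless. There is a fourth law, which does not come from the syntax of unary rules. If a single body atom $b$ is available, a counterexample needs $b$ in heads or in bodies, but never in both. We show that these four laws are complete (Theorem 1). Even without local atoms, they derive all valid implications from a set of equivalences to a further one (Corollary 1).

Not every spectrum can be realized without local atoms. The number needed in the worst case is $\gamma|V|\pm O(\log|V|)$, where $\gamma\approx0.773$ (Theorem 2). The lower bound holds for programs of any size.

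For normal programs the picture is different. Whenever two of them are not $\langle H,B\rangle$-equivalent, there is a non-recursive counterexample with at most one body atom. This yields a characterization of their spectra, and five local atoms suffice for every interface (Theorem 3). The corresponding property of containment problems characterizes normal programs up to strong equivalence (Theorem 4).

These results bear on a practical task. If a simplification of a program fails to be strongly equivalent to it, one would like to know the contexts in which it is safe. For normal programs, once the head alphabet is fixed, the body atoms can be tested one at a time. For disjunctive programs, deciding whether a large safe body alphabet exists is $\Sigma^P_3$-complete, even without local atoms (Theorem 5).

## 2 Background

A *program* is a finite set of propositional rules
$$a_1\vee\dots\vee a_l\leftarrow a_{l+1},\dots,a_m,\ \mathit{not}\ a_{m+1},\dots,\mathit{not}\ a_t .$$
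We also write a rule as $A\leftarrow A^+,\mathit{not}\ A^-$, where $A,A^+,A^-$ are sets of atoms, any of which may be empty. A program is *normal* if $|A|\le1$ in each rule, and *positive* if $A^-=\emptyset$ in each rule. It is *over* $U$ if all its atoms lie in $U$. We write $X+a$ for $X\cup\{a\}$, $X-a$ for $X\setminus\{a\}$, and $\subset$ for proper inclusion.

A set $Y$ of atoms satisfies a rule if $A^+\subseteq Y$ and $A^-\cap Y=\emptyset$ together imply $A\cap Y\neq\emptyset$. We write $Y\models P$ if $Y$ satisfies all rules of $P$. The *reduct* $P^Y$ contains $A\leftarrow A^+$ for each rule of $P$ with $A^-\cap Y=\emptyset$. The set $Y$ is an *answer set* of $P$, written $Y\in\mathcal{AS}(P)$, if it is a minimal model of $P^Y$.

Let $\mathcal C_{\langle H,B\rangle}$ be the class of programs with head atoms from $H$ and body atoms from $B$. We write $P\subseteq_{\langle H,B\rangle}Q$ if $\mathcal{AS}(P\cup R)\subseteq\mathcal{AS}(Q\cup R)$ for all $R\in\mathcal C_{\langle H,B\rangle}$. We write $P\equiv_{\langle H,B\rangle}Q$ if containment holds in both directions. Answer sets are always compared in full, without projection.

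We use the following known results.

**Proposition 1** (Woltran 2008, Theorems 2 and 3).

(a) For positive $P$ and $Q$, whether $P\equiv_{\langle H,B\rangle}Q$ holds does not depend on $B$.

(b) Given $P,Q,H,B$, deciding $P\equiv_{\langle H,B\rangle}Q$ is $\Pi^P_2$-complete, also for positive programs. It is coNP-complete for normal programs.

**Proposition 2** (Eiter et al. 2004). A program $P$ is strongly equivalent to a normal program iff, for each model $Y$ of $P$, the models of $P^Y$ contained in $Y$ are closed under intersection.

## 3 The General Framework

Fix a finite nonempty set $V$ of atoms, the *interface*, and let $n=|V|$. Atoms outside $V$ are *local*. A *pair* is always a pair $\langle H,B\rangle$ of subsets of $V$. Pairs are ordered by componentwise inclusion, written $\le$. For a set $\mathcal A$ of pairs, ${\uparrow}\mathcal A$ is the set of pairs $\pi$ with $\rho\le\pi$ for some $\rho\in\mathcal A$.

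**Definition 1.** The *spectrum* of programs $P$ and $Q$ is
$$\mathrm{Spec}(P,Q)=\{\langle H,B\rangle\mid P\equiv_{\langle H,B\rangle}Q\}.$$
The remaining pairs *separate* $P$ and $Q$. The *critical pairs* of a set $\mathcal S$ of pairs are the minimal pairs outside $\mathcal S$.

A downward closed set is determined by its critical pairs. The critical pairs of a spectrum are the minimal rights that a context needs in order to tell the programs apart.

**Example 1.** Let $V=\{a,b\}$, and take the programs from Woltran (2008):
$$P=\{a\vee b\leftarrow;\ \ a\leftarrow b\},\qquad Q=\{a\leftarrow\mathit{not}\ b;\ \ b\leftarrow\mathit{not}\ a;\ \ a\leftarrow b\}.$$
The context $\{b\leftarrow a\}$ tells them apart. We will see that $\langle\{b\},\{a\}\rangle$ is the only critical pair of their spectrum. $\diamond$

We consider the following laws for a set $\mathcal S$ of pairs, for all $H,B\subseteq V$ and $a,b\in V$.

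- **(L1)** $\mathcal S$ is downward closed.
- **(L2)** If $\langle\emptyset,\emptyset\rangle\in\mathcal S$, then $\langle\emptyset,B\rangle\in\mathcal S$.
- **(L3)** If $\langle\{a\},B-a\rangle\in\mathcal S$, then $\langle\{a\},B\rangle\in\mathcal S$.
- **(L4)** If $\langle H,\emptyset\rangle\in\mathcal S$ and $\langle H-b,\{b\}\rangle\in\mathcal S$, then $\langle H,\{b\}\rangle\in\mathcal S$.

**Definition 2.** A pair $\langle H,B\rangle$ is *prime* if $B=\emptyset$, or if $H$ and $B$ are both nonempty and neither is a singleton contained in the other.

## 4 Characterizations for Spectra

We first show that all spectra obey the laws. We then build programs with a prescribed spectrum, and finally count the local atoms this requires.

### 4.1 Witnesses for Critical Pairs

For a program $P$ and a set $Y$ of atoms, let
$$D_P(Y)=\begin{cases}\{Z\subset Y\mid Z\models P^Y\}&\text{if }Y\models P,\\ \{Y\}&\text{otherwise.}\end{cases}$$
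Then, for each program $R$,
$$Y\in\mathcal{AS}(P\cup R)\quad\text{iff}\quad Y\models R\text{ and no member of }D_P(Y)\text{ satisfies }R^Y.\tag{1}$$
The next definition and lemma restate Woltran's (2008, Lemma 4) witnesses. We include the proof since we need the statement for a fixed $Y$.

**Definition 3.** A *witness* against $P\subseteq_{\langle H,B\rangle}Q$ is a tuple $(X,Y)$ with $X\in D_Q(Y)$ such that

- **(W1)** no $Z\in D_P(Y)$ satisfies $Y\cap H\subseteq Z$; and
- **(W2)** no $Z\in D_P(Y)$ satisfies both $X\cap H\subseteq Z$ and $Z\cap B\subseteq X$.

When $P$ and $Q$ are understood, we speak of a witness *for* $\langle H,B\rangle$. Note that (W2) implies $X\notin D_P(Y)$.

**Lemma 1.** There is an $R\in\mathcal C_{\langle H,B\rangle}$ with $Y\in\mathcal{AS}(P\cup R)\setminus\mathcal{AS}(Q\cup R)$ iff $(X,Y)$ is a witness against $P\subseteq_{\langle H,B\rangle}Q$ for some $X$. In that case one can take
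$$R=\{a\leftarrow\ \mid a\in X\cap H\}\ \cup\ \{a\leftarrow b\mid a\in (Y\setminus X)\cap H,\ b\in(Y\setminus X)\cap B\}.\tag{2}$$

*Proof.* Let $R$ be given. By (1), $R^Y$ is satisfied by $Y$ and by some $X\in D_Q(Y)$, but by no member of $D_P(Y)$. The program $R^Y$ is positive and lies in $\mathcal C_{\langle H,B\rangle}$. Hence, if $I\models R^Y$, $I\cap H\subseteq Z$, and $Z\cap B\subseteq I$, then $Z\models R^Y$. Taking $I=Y$ gives (W1), and taking $I=X$ gives (W2).

Conversely, let $(X,Y)$ be a witness and let $R$ be as in (2). Both $X$ and $Y$ satisfy $R$. Each model $Z\subseteq Y$ of $R$ contains $X\cap H$, and satisfies $Z\cap B\subseteq X$ or $Y\cap H\subseteq Z$. So $Z\notin D_P(Y)$, and (1) yields the claim. $\square$

In particular, the set $Y$ in a witness contains only atoms from $P$ and $H$.

**Example 2.** In Example 1, $D_P(Y)=D_Q(Y)$ for all $Y\subset V$, while $D_P(V)=\{\{a\}\}$ and $D_Q(V)=\{\emptyset,\{a\}\}$. So $(\emptyset,V)$ is the only possible witness. It satisfies (W1) iff $b\in H$, and (W2) iff $a\in B$. $\diamond$

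**Lemma 2.** Let $(X,Y)$ be a witness against $P\subseteq_{\langle H,B\rangle}Q$.

(a) It is also a witness for $\langle H\cap Y,(B\cap Y)\setminus X\rangle$. Hence, if $\langle H,B\rangle$ is a critical pair of $\mathrm{Spec}(P,Q)$, then $H\cup B\subseteq Y$ and $X\cap B=\emptyset$.

(b) If $B=\{b\}$ and $b\in Y\setminus X$, it is also a witness for $\langle H-b,\{b\}\rangle$.

*Proof.* (a) Neither condition changes, since $X$ and all members of $D_P(Y)$ are subsets of $Y$.

(b) Condition (W2) does not change, since $b\notin X$. For (W1), suppose some $Z\in D_P(Y)$ contains $(Y\cap H)-b$. If $b\in Z$, then $Z$ violates the original (W1). If $b\notin Z$, then $X\cap H\subseteq Z$ and $Z\cap B=\emptyset$, so $Z$ violates the original (W2). $\square$

**Lemma 3.** Every spectrum satisfies (L1)–(L4).

*Proof.* Law (L1) holds by definition. The context (2) is empty if $H=\emptyset$, which gives (L2). If $H=\{a\}$, its only possible rule with $a$ in the body is $a\leftarrow a$. This rule can be dropped, which gives (L3). By Lemma 2, a witness $(X,Y)$ for $\langle H,\{b\}\rangle$ is a witness for $\langle H\cap Y,\emptyset\rangle$ or for $\langle H-b,\{b\}\rangle$. Together with (L1), this gives (L4). $\square$

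### 4.2 Introducing Cells

We construct programs from pieces, each responsible for one potential answer set.

**Definition 4.** A *cell* is a triple $(Y,P,Q)$, where $Y\subseteq V$ is its *carrier* and $P,Q$ are positive programs over $Y$. The cell *detects* $\langle H,B\rangle$ if, for some $R\in\mathcal C_{\langle H,B\rangle}$, the set $Y$ lies in exactly one of $\mathcal{AS}(P\cup R)$ and $\mathcal{AS}(Q\cup R)$. It *realizes* a set $\mathcal A$ of pairs if it detects exactly the pairs in ${\uparrow}\mathcal A$.

The following lemma combines cells. Here and below, we exclude interpretations one rule at a time, as in the canonical programs of Eiter et al. (2005) and Cabalar and Ferraris (2007). The resulting programs may be exponentially large.

**Lemma 4.** Let $(Y_i,P_i,Q_i)$ be finitely many cells, and let $W$ be a finite set of local atoms. Assign to the cells *labels* $L_i\subseteq W$, all of the same size. Assume that whenever $i\neq j$, $L_i=L_j$, and $Y_j\subseteq Y_i$, we have $Y_j\ne Y_i$ and no rule of $P_i\cup Q_i$ has its body contained in $Y_j$.

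Then there are programs $P,Q$ over $V\cup W$ that are separated by exactly the pairs detected by some cell. If all $P_i,Q_i$ are normal, so are $P,Q$.

*Proof.* Put $U=V\cup W$ and $M_i=Y_i\cup L_i$. The sets $M_i$ are distinct. Let $P$ consist of

- the constraint $\leftarrow M,\mathit{not}\,(U\setminus M)$, for each $M\subseteq U$ that is not among the $M_i$; and
- for each $i$, the rules of $P_i$ and the facts $w\leftarrow$ for $w\in L_i$, with $\mathit{not}\,(U\setminus M_i)$ added to each body.

Define $Q$ in the same way from the $Q_i$.

Let $R$ be a program over $V$. By the constraints, every answer set of $P\cup R$ is some $M_j$. Consider the reduct $P^{M_j}$. A constraint from the first item survives only if $M_j\subset M$, so it holds in all subsets of $M_j$. The rules for an index $i\neq j$ survive only if $M_j\subseteq M_i$, that is, if $L_i=L_j$ and $Y_j\subseteq Y_i$. Then the facts for $L_i$ are those for $L_j$, and by assumption $P_i$ holds in all subsets of $M_j$.

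Hence the models of $P^{M_j}$ contained in $M_j$ are the sets $Z\cup L_j$ with $Z\subseteq Y_j$ and $Z\models P_j$. Since $R^{M_j}=R^{Y_j}$, we obtain
$$\mathcal{AS}(P\cup R)=\{M_j\mid Y_j\in\mathcal{AS}(P_j\cup R)\}.$$
The same holds for $Q$, and the claim follows. $\square$

The cell $(Y,\emptyset,\{\leftarrow Y\})$ realizes $\{\langle Y,\emptyset\rangle\}$, since $Y$ is an answer set of some $R\in\mathcal C_{\langle H,B\rangle}$ iff $Y\subseteq H$. We call it the *constraint cell* of $Y$.

Our other cells are described by families $D\subseteq E$ of proper subsets of $Y$, with $D_P(Y)=D$ and $D_Q(Y)=E$. Any such families can be obtained: take $P=\{(Y\setminus Z)\leftarrow Z\mid Z\subset Y,\ Z\notin D\}$, and similarly for $Q$. By Lemma 1, such a cell detects $\langle H',B'\rangle$ iff some $X\in E\setminus D$ satisfies (W1) and (W2) for $\langle H',B'\rangle$ with respect to $D$. We then call $X$ itself a witness. For a witness $X$, the two conditions imply:

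- **(F1)** if $a\in Y$ and $Y-a\in D$, then $a\in H'$;
- **(F2)** if $a\in X$ and $X-a\in D$, then $a\in H'$;
- **(F3)** if $a\in Y\setminus X$ and $X+a\in D$, then $a\in B'$.

The next lemma shows that one cell can realize many pairs at once.

**Lemma 5.** Let $\mathcal A$ be a nonempty set of prime pairs $\langle H,B\rangle$, all with $H\cup B=Y$ and $B\neq\emptyset$. In each of the following cases, some cell with carrier $Y$ realizes $\mathcal A$.

(i) All sets $H$ have the same size, and there is a nonempty $S$ with $H\cap B\subseteq S\subseteq H$ for all pairs in $\mathcal A$. Moreover, either $S$ meets none of the sets $B$, or some $S'\subset S$ meets all of them.

(ii) All pairs in $\mathcal A$ have the same $B$ and satisfy $|H\cap B|\ge2$.

*Proof.* (i) Define
$$\begin{aligned}K&=\{Z\mid H\setminus S\subseteq Z\subseteq H\setminus B\text{ for some }\langle H,B\rangle\in\mathcal A\},\\ D&=\{Z\subseteq Y\mid S\not\subseteq Z,\ Z\notin K\},\\ E&=D\cup\{H\setminus S\mid\langle H,B\rangle\in\mathcal A\}.\end{aligned}$$
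For $\langle H,B\rangle\in\mathcal A$, the set $X=H\setminus S$ is a witness. Indeed, (W1) holds because $S\subseteq H$. Since $X\cap B=\emptyset$, a set $Z\in D$ violating (W2) would satisfy $X\subseteq Z\subseteq Y\setminus B=H\setminus B$, and thus lie in $K$.

Conversely, let $X$ be a witness for some pair $\langle H',B'\rangle$. Then $X=H_0\setminus S$ for some $\langle H_0,B_0\rangle\in\mathcal A$.

For $s\in S$ we have $Y-s\notin K$. Otherwise some pair in $\mathcal A$ would have $B=\{s\}\subseteq H$ and would not be prime. Hence $Y-s\in D$, and (F1) gives $S\subseteq H'$.

Every $Z\in K$ satisfies $|Z\setminus S|=|X|$. So adding one atom of $Y\setminus H_0$ to $X$, or removing one atom from $X$, gives a member of $D$. By (F2), (F3), and $S\subseteq H'$, we obtain
$$H_0\subseteq H'\quad\text{and}\quad Y\setminus H_0\subseteq B'.$$
If $S$ meets none of the sets $B$, then $B_0=Y\setminus H_0$, and so $\langle H_0,B_0\rangle\le\langle H',B'\rangle$.

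In the other case, $X\cup S'$ meets every $B$ and does not contain $S$, so it lies in $D$. By (W2), $S'\cap B'\neq\emptyset$. Therefore $Z=X\cup(S\setminus B')$ does not contain $S$. By (W2) again, $Z\notin D$, so $Z\in K$. Choose $\langle H,B\rangle\in\mathcal A$ with $H\setminus S\subseteq Z\subseteq H\setminus B$. Then $H\setminus S=Z\setminus S=X$, so $H=H_0$. From $Z\cap B=\emptyset$ we get $S\cap B\subseteq B'$. Hence $B\subseteq(Y\setminus H_0)\cup(S\cap B)\subseteq B'$, and $\langle H,B\rangle\le\langle H',B'\rangle$.

(ii) Let $X=Y\setminus B$. Let $D$ consist of all $Z\subseteq Y$ that differ from $X$ and contain none of the sets $H$, and let $E=D\cup\{X\}$. For $\langle H,B\rangle\in\mathcal A$, condition (W1) holds by the choice of $D$. Condition (W2) holds because $X\subseteq H$, so that $X$ is the only subset of $Y$ satisfying its two inclusions.

Conversely, let $X$ be a witness for $\langle H',B'\rangle$. Each $H$ has at least two atoms outside $X$. So every subset of $Y$ that differs from $X$ in exactly one atom lies in $D$. By (F2) and (F3), $X\subseteq H'$ and $B\subseteq B'$. By (W1), no member of $D$ contains $Y\cap H'$. Thus $Y\cap H'\notin D$, and $Y\cap H'\neq X$ because $X+b\in D$ for $b\in B$. Hence $Y\cap H'$ contains one of the sets $H$. $\square$

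Every single prime pair is thus realized by a cell. If $B=\emptyset$, use the constraint cell of $H$. Otherwise use (i) with $S=H$: if there is an atom $c\in H\cap B$, then $S'=\{c\}$ is a proper subset of $H$ by primeness.

**Theorem 1.** For a set $\mathcal S$ of pairs, the following are equivalent:

1. $\mathcal S=\mathrm{Spec}(P,Q)$ for some programs $P,Q$, possibly with local atoms;
2. $\mathcal S$ satisfies (L1)–(L4);
3. $\mathcal S$ is downward closed and all its critical pairs are prime.

*Proof.* Lemma 3 shows that 1 implies 2.

2 implies 3: A pair that is not prime has $B\neq\emptyset$, and satisfies $H=\emptyset$, $H=\{a\}\subseteq B$, or $B=\{b\}\subseteq H$. It then follows from strictly smaller pairs by (L2), (L3), or (L4), respectively. So it is not critical.

3 implies 1: Take one cell for each critical pair, give the cells distinct singleton labels, and apply Lemma 4. $\square$

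For implications between equivalences, local atoms make no difference.

**Corollary 1.** Let $\pi_1,\dots,\pi_k,\pi$ be pairs. The implication "if $P\equiv_{\pi_i}Q$ for all $i$, then $P\equiv_\pi Q$" holds for all programs $P,Q$ over $V$ iff $\pi$ lies in the closure $\mathcal S$ of $\{\pi_1,\dots,\pi_k\}$ under (L1)–(L4).

*Proof.* The if-direction is Lemma 3. If $\pi\notin\mathcal S$, choose a critical pair $\rho\le\pi$ of $\mathcal S$. It is prime by Theorem 1. Apply Lemma 4 to a single cell realizing $\{\rho\}$, with $W=\emptyset$. The resulting programs are separated by $\pi$ but by no $\pi_i$. $\square$

### 4.3 The Number of Local Atoms

Theorem 1 does need local atoms.

**Example 3.** Let $V=\{a,b\}$, and consider the spectrum with critical pairs $\langle\{a\},\{b\}\rangle$ and $\langle\{b\},\{a\}\rangle$. Suppose programs over $V$ have this spectrum, and name them so that there is a witness $(X,Y)$ against $P\subseteq_{\langle\{a\},\{b\}\rangle}Q$. By Lemma 2, $Y=V$ and $X\subseteq\{a\}$. By (W1), no member of $D_P(V)$ contains $a$. Since $(X,Y)$ is not a witness for $\langle\{a\},\emptyset\rangle$, some member of $D_P(V)$ contains $X$. Hence $X=\emptyset\in D_Q(V)$ and $D_P(V)=\{\{b\}\}$. By the same argument for the second pair, $D_P(V)$ or $D_Q(V)$ equals $\{\{a\}\}$, a contradiction. $\diamond$

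Let $\lambda(n)$ be the least $m$ such that every spectrum over an interface of size $n$ is the spectrum of two programs with at most $m$ local atoms in total. Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$, and let $\gamma\approx0.773$ be the unique solution of $h(\gamma)=\gamma$ in $(1/2,1)$. We use the standard estimates (see Cover and Thomas 2006)
$$\frac{2^{nh(k/n)}}{n+1}\le\binom nk\le2^{nh(k/n)}.\tag{3}$$
Since $h$ decreases on $[1/2,1]$, we have $\binom nk\le2^{\gamma n}$ for $k\ge\gamma n$.

Both bounds below reduce the question to hitting many intervals $\{S\mid H\cap B\subseteq S\subseteq H\}$ with few sets $S$. After this reduction, the counting is a routine use of the probabilistic method.

**Theorem 2.** $\lambda(n)=\gamma n\pm O(\log n)$.

*Proof. Upper bound.* Let $\mathcal S$ be a spectrum and fix $Y\subseteq V$. We cover the critical pairs with $H\cup B=Y$ by few sets of critical pairs, each realized by a cell with carrier $Y$.

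If $\langle Y,\emptyset\rangle$ is critical, it takes the constraint cell. Divide the other pairs into at most $n^2$ groups according to $|H|$ and $|B|$. Within a group, $k=|B|$ and $q=|H\cap B|$ are constant. All these pairs are prime.

- *Case $q=0$.* For each $d\in Y$, Lemma 5(i) with $S=\{d\}$ applies to the pairs with $d\in H$. So $n$ cells suffice.
- *Case $q=1$.* By primeness, $|H|\geq2$. For distinct $c,d\in Y$, Lemma 5(i) with $S=\{c,d\}$ and $S'=\{c\}$ applies to the pairs with $H\cap B=\{c\}$ and $d\in H$. So $n^2$ cells suffice.
- *Case $q\ge2$ and $k\ge\gamma n$.* By Lemma 5(ii), one cell for each $B$ suffices. This gives at most $\binom nk\le2^{\gamma n}$ cells.
- *Case $q\ge2$ and $k<\gamma n$.* For $S\subseteq Y$, Lemma 5(i) applies to the pairs with $H\cap B\subseteq S\subseteq H$, taking $S'=S-s$ for any $s\in S$. It remains to find a few sets $S$ that serve all pairs.

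For the last case, we first enlarge the set of pairs that one cell can serve. Fix $T\subseteq Y$, and let $\mathcal A_T$ consist of the pairs in the group with $T\cap B=H\cap B$. Every such pair satisfies $H\cap B\subseteq T$. It also satisfies $T\subseteq H$, because $T\setminus B\subseteq Y\setminus B\subseteq H$. So $\mathcal A_T$, if nonempty, is realized by one cell, with $S=T$.

A given pair lies in $\mathcal A_T$ with probability $2^{-k}$ when $T$ is uniformly random. Hence $2n2^k$ independent choices all miss it with probability at most $e^{-2n}$. The group has at most $3^n$ pairs, and $3^ne^{-2n}<1$. So $2n2^k\le2n2^{\gamma n}$ cells suffice.

In total, each carrier needs at most $N=O(n^32^{\gamma n})$ cells. Choose a set $W$ of $m$ local atoms with $\binom m{\lfloor m/2\rfloor}\ge(n+1)N$. This is possible with $m=\gamma n+O(\log n)$. Encode the tuples $(j,t)\in\{0,\dots,n\}\times\{1,\dots,N\}$ by distinct $\lfloor m/2\rfloor$-element subsets of $W$, and label the $t$-th cell with carrier $Y$ by the code of $(|Y|,t)$. Distinct cells with the same label have incomparable carriers. Thus Lemma 4 yields programs with spectrum $\mathcal S$.

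*Lower bound.* Let $n\ge5$, $k=\lceil\gamma n\rceil$, and $M=\binom nk$. Then $2\le k<n$ and $M\le2^k$. For each $k$-element set $B\subseteq V$, choose $C_B\subseteq B$ uniformly and independently. For a fixed $S\subseteq V$, the probability that $S\cap B=C_B$ holds for at least $n$ sets $B$ is at most
$$\binom Mn2^{-kn}\le\frac1{n!}<2^{-n}.$$
So we can fix the sets $C_B$ such that
$$\text{each }S\subseteq V\text{ satisfies }S\cap B=C_B\text{ for fewer than }n\text{ sets }B.\tag{4}$$
Put $H_B=(V\setminus B)\cup C_B$. The $M$ pairs $\langle H_B,B\rangle$ are prime and pairwise incomparable. By Theorem 1, they are the critical pairs of a spectrum.

Let $P,Q$ have this spectrum and use $m$ local atoms. For each $B$, choose a witness $(X_B,Y_B)$ for $\langle H_B,B\rangle$ against one of the two containments. By Lemma 2(a), $V\subseteq Y_B$ and $X_B\cap V\subseteq V\setminus B$. Classify the sets $B$ by $Y_B$ and by the direction of the containment. There are at most $2^{m+1}$ classes.

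Let $B$ and $B'$ lie in the same class, and put $H^*=H_{B'}\cup(V\setminus B)$. We claim that $(X_B,Y_B)$ is a witness for $\langle H^*,B\rangle$. Condition (W1) holds for $H_{B'}$ because $Y_B=Y_{B'}$, and so it holds for the larger set $H^*$. Condition (W2) is unchanged because $X_B\cap H^*=X_B\cap V=X_B\cap H_B$.

Hence $\langle H^*,B\rangle$ lies above a critical pair. All critical body alphabets have size $k$, so this pair is $\langle H_B,B\rangle$. It follows that $C_B\subseteq H_{B'}$, and therefore $C_B\cap B'\subseteq C_{B'}$.

Now let $S$ be the union of the sets $C_B$ over one class. Then $S\cap B'=C_{B'}$ for every $B'$ in that class. By (4), the class has fewer than $n$ members. Thus $n2^{m+1}\ge M$. By (3) and $h(k/n)=\gamma-O(1/n)$, we conclude that $m\ge\gamma n-O(\log n)$. $\square$

## 5 Special Cases

We now restrict the two programs being compared. The contexts remain arbitrary members of $\mathcal C_{\langle H,B\rangle}$.

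### 5.1 Normal Programs

For normal programs, (L4) extends to all body alphabets:

- **(N)** If $\langle H,\emptyset\rangle\in\mathcal S$ and $\langle H-b,\{b\}\rangle\in\mathcal S$ for every $b\in B$, then $\langle H,B\rangle\in\mathcal S$.

The reason is related to a fact from database theory: a closure system is generated by those closed sets that are maximal among the closed sets omitting a given element (Mannila and Räihä 1986).

**Lemma 6.** Let $P$ be normal and $Q$ arbitrary. A witness against $P\subseteq_{\langle H,B\rangle}Q$ is also a witness for $\langle H,\emptyset\rangle$ or for $\langle H-b,\{b\}\rangle$ with some $b\in B$.

*Proof.* Let $(X,Y)$ be the witness. By (W1), $Y\models P$. If no member of $D_P(Y)$ contains $X\cap H$, then $(X,Y)$ is a witness for $\langle H,\emptyset\rangle$.

Otherwise, let $Z_0$ be the intersection of all members that contain $X\cap H$. Since $P^Y$ is a Horn program, $Z_0\in D_P(Y)$. By (W2), there is an atom $b\in(Z_0\cap B)\setminus X$. Every member of $D_P(Y)$ containing $X\cap H$ contains $b$, so $(X,Y)$ is a witness for $\langle H,\{b\}\rangle$. Now apply Lemma 2(b). $\square$

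**Theorem 3.** For a set $\mathcal S$ of pairs, the following are equivalent:

1. $\mathcal S$ is the spectrum of two normal programs, possibly with local atoms;
2. $\mathcal S$ satisfies (L1), (L2), and (N);
3. $\mathcal S$ is downward closed, and each critical pair has the form $\langle H,\emptyset\rangle$ or the form $\langle H,\{b\}\rangle$ with $H\neq\emptyset$ and $b\notin H$;
4. $\mathcal S$ is the spectrum of two normal programs with at most five local atoms.

*Proof.* Lemmas 3 and 6 show that 1 implies 2, and 4 clearly implies 1.

2 implies 3: Let $\langle H,B\rangle$ be critical with $B\ne\emptyset$. Then $\langle H,\emptyset\rangle\in\mathcal S$. By (N), some $\langle H-b,\{b\}\rangle$ with $b\in B$ lies outside $\mathcal S$, and by minimality it equals $\langle H,B\rangle$. By (L2), $H\neq\emptyset$.

3 implies 4: For $\emptyset\ne A\subset Y\subseteq V$, choose $d\in Y\setminus A$ and consider the cell with carrier $Y$ and the normal programs
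$$\{b\leftarrow Y\setminus\{b,d\}\mid b\in A\}\qquad\text{and}\qquad\{b\leftarrow Y\setminus\{b\}\mid b\in A\}.$$
Here $E$ consists of all proper subsets of $Y$ except the sets $Y-b$ with $b\in A$. The family $D$ omits, in addition, the sets $Y-b-d$ with $b\in A$.

We claim that this cell realizes $\{\langle Y-b,\{b\}\rangle\mid b\in A\}$. The set $X=Y-b-d$ is a witness for $\langle Y-b,\{b\}\rangle$, since neither $X$ nor $X+d$ lies in $D$. Conversely, let $X=Y-b-d$ be a witness for $\langle H',B'\rangle$. Since $d\notin A$, the set $Y-d=X+b$ lies in $D$. So $d\in H'$ by (F1) and $b\in B'$ by (F3). For $a\in X$, the set $X-a$ has $|Y|-3$ elements and thus lies in $D$, so $a\in H'$ by (F2). Hence $\langle Y-b,\{b\}\rangle\le\langle H',B'\rangle$, which proves the claim.

For $Y\subseteq V$, let $A_Y$ be the set of $b\in Y$ for which $\langle Y-b,\{b\}\rangle$ is critical. If $A_Y\neq\emptyset$, then $|Y|\ge2$, so $A_Y$ is a union of at most two nonempty proper subsets of $Y$. Take the cells for these subsets, and add the constraint cell of $Y$ if $\langle Y,\emptyset\rangle$ is critical. This gives at most three cells for each carrier.

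Label the $t$-th cell with carrier $Y$ by a code for $(t,\ |Y|\bmod3)$. The nine codes can be taken to be two-element subsets of a five-element set $W$. If distinct cells $i,j$ have the same label and $Y_j\subseteq Y_i$, then $|Y_j|\le|Y_i|-3$. Every rule of cell $i$ has at least $|Y_i|-2$ body atoms, so Lemma 4 applies. $\square$

By Example 3, the number five cannot be replaced by zero.

**Corollary 2.** Let $P,Q$ be normal.

(a) If $P\equiv_{\langle H,\emptyset\rangle}Q$, there is a greatest $B\subseteq V$ with $P\equiv_{\langle H,B\rangle}Q$, namely $\{b\in V\mid P\equiv_{\langle H-b,\{b\}\rangle}Q\}$.

(b) If $P\not\equiv_{\langle H,B\rangle}Q$, some counterexample in $\mathcal C_{\langle H,B\rangle}$ consists of facts and, possibly, rules $a\leftarrow b$ that share one body atom $b$ occurring in no head.

*Proof.* Part (a) follows from (L1) and (N). Part (b) follows from Lemma 6 and the context (2). $\square$

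The reduction to single body atoms has a converse.

**Theorem 4.** A program $P$ over $V$ is strongly equivalent to a normal program iff the following holds for every program $Q$ over $V$: if $P\subseteq_{\langle V,\{b\}\rangle}Q$ for all $b\in V$, then $P\subseteq_{\langle V,V\rangle}Q$.

*Proof.* Only-if direction: Replace $P$ by a strongly equivalent normal program and apply Lemma 6.

If-direction: Suppose $P$ is not strongly equivalent to a normal program. By Proposition 2, there are a model $Y\subseteq V$ of $P$ and models $Z_1,Z_2\subseteq Y$ of $P^Y$ such that $X=Z_1\cap Z_2$ is not a model of $P^Y$. Necessarily $Z_1,Z_2\subset Y$.

Let $Q$ contain all rules obtained from a rule of $P$ by one of three changes: adding an atom of $V\setminus X$ to the positive body, adding an atom of $X$ to the head, or adding an atom of $Y$ to the negative body. For $Z\subseteq Y'\subseteq V$, we then have
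$$Z\models Q^{Y'}\quad\text{iff}\quad Z\models P^{Y'},\text{ or both }Z=X\text{ and }Y\subseteq Y'.$$
So $D_Q(Y')=D_P(Y')\cup\{X\}$ for models $Y'\supseteq Y$ of $P$, and $D_Q(Y')=D_P(Y')$ for all other $Y'\subseteq V$. In particular, $(X,Y)$ is a witness against $P\subseteq_{\langle V,V\rangle}Q$.

A witness against $P\subseteq_{\langle V,\{b\}\rangle}Q$ would have the form $(X,Y')$ for a model $Y'\supseteq Y$ of $P$. Since $P^{Y'}\subseteq P^Y$, both $Z_1$ and $Z_2$ lie in $D_P(Y')$. Both contain $X$, and one of them satisfies $Z_i\cap\{b\}\subseteq X$. This contradicts (W2). $\square$

### 5.2 Positive Programs

The positive case follows quickly from Woltran's results.

**Proposition 3.** The spectra of positive programs are the downward closed sets whose critical pairs all have the form $\langle H,\emptyset\rangle$. Each is the spectrum of two positive programs without local atoms.

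*Proof.* Necessity is Proposition 1(a). Conversely, take $P=\emptyset$ and $Q=\{\leftarrow H\mid\langle H,\emptyset\rangle\text{ is critical}\}$. A pair $\langle H',B'\rangle$ separates these programs iff some program in $\mathcal C_{\langle H',B'\rangle}$ has an answer set containing one of the sets $H$. This holds iff $H'$ contains one of them. $\square$

## 6 Discussion

We turn to the cost of finding large alphabets in a spectrum. Both of the following problems take programs $P,Q$, an interface $V$, and a number $k$ as input.

- **Max-Head:** Given also $B\subseteq V$, is there an $H\subseteq V$ with $|H|\ge k$ and $P\equiv_{\langle H,B\rangle}Q$?
- **Max-Body:** Given also $H\subseteq V$, is there a $B\subseteq V$ with $|B|\ge k$ and $P\equiv_{\langle H,B\rangle}Q$?

**Theorem 5.**

(a) Max-Body is $\Sigma^P_3$-complete, even if there are no local atoms and $H=V$. It is $\Pi^P_2$-complete for positive programs and coNP-complete for normal programs.

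(b) Max-Head is $\Sigma^P_3$-complete, even for positive programs. It is $\Sigma^P_2$-complete for normal programs.

*Proof.* Guessing the alphabet and applying Proposition 1(b) gives all upper bounds of the form $\Sigma^P_i$.

For the $\Sigma^P_3$ lower bounds, let $\Phi=\exists\mathbf x\,\forall\mathbf y\,\exists\mathbf z\,\varphi$, where $\varphi$ is a set of nonempty clauses and the three sets of variables are nonempty. We treat the literals $v,\bar v$ as atoms, and write $\mathrm{lit}(\mathbf x)$ for the set of literals over $\mathbf x$. Clauses and assignments are sets of literals. The reductions use the saturation technique of Eiter and Gottlob (1995).

(a) Let $V=H$ consist of all literals and the following *selectors*: an atom $s$, an atom $s_v$ for each $v\in\mathbf x$, and an atom $t_\ell$ for each $\ell\in\mathrm{lit}(\mathbf z)$. Let $G$ consist of

- $\leftarrow\mathit{not}\ a$, for each $a\in V$;
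- $v\vee\bar v\leftarrow$, for each $v\in\mathbf y$;
- $a\leftarrow c,d$, for each $a\in V$, whenever $c,d$ are complementary literals or distinct selectors.

Further, let
$$T=\{C\leftarrow s\mid C\in\varphi\}\cup\{v\vee\bar v\leftarrow s_v\mid v\in\mathbf x\}\cup\{\ell\leftarrow t_\ell\mid\ell\in\mathrm{lit}(\mathbf z)\}.$$
Put $P=G\cup T$. Let $Q$ consist of $G$ and all rules obtained from a rule of $T$ by adding one atom of $\mathrm{lit}(\mathbf x\cup\mathbf z)$ to its positive body. Let $k=|V|-|\mathbf x|-2|\mathbf z|$.

Among the subsets of $V$, only $V$ is a model of either program. The proper subsets satisfying $G^V$ are those that contain an assignment to $\mathbf y$, no complementary literals, and at most one selector. We have $D_P(V)\subseteq D_Q(V)$. The difference consists exactly of the sets $J+u$, where $J$ is an assignment to $\mathbf y$ and $u$ is a selector.

Write $N=V\setminus B$. Condition (W1) holds at $Y=V$, since $H=V$. By Lemma 1, $P\equiv_{\langle V,B\rangle}Q$ therefore holds iff each set $J+u$ can be extended by atoms from $N$ to a member of $D_P(V)$.

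For $u=t_\ell$, this is possible iff $\ell\in N$. For $u=s_v$, it is possible iff $v\in N$ or $\bar v\in N$. If $|B|\ge k$, that is, $|N|\le|\mathbf x|+2|\mathbf z|$, these requirements hold iff $N=I\cup\mathrm{lit}(\mathbf z)$ for an assignment $I$ to $\mathbf x$. For such an $N$, the set $J+s$ can be extended iff $\varphi$ is satisfiable under $I\cup J$. So a suitable $B$ exists iff $\Phi$ is true.

For positive programs, by Proposition 1(a), the answer is yes iff $k\le|V|$ and $P\equiv_{\langle H,\emptyset\rangle}Q$. Both parts of Proposition 1 together show that this is $\Pi^P_2$-complete.

For normal programs, Corollary 2(a) shows that the answer is no iff $k>|V|$, or $\langle H,\emptyset\rangle$ separates the programs, or $\langle H-b,\{b\}\rangle$ separates them for more than $|V|-k$ atoms $b\in V$. Each alternative is in NP by Proposition 1(b). For hardness, take $H=\emptyset$ and $k=0$. This is ordinary equivalence, which is coNP-hard because the existence of an answer set is NP-hard for normal programs (Marek and Truszczyński 1991).

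(b) Let $V=\mathrm{lit}(\mathbf x)$, $B=\emptyset$, and $k=|\mathbf x|$. Let $w$ be a new atom, and let $\bar C$ be the set of complements of the literals in $C$. Define
$$\begin{aligned}Q&=\{v\vee\bar v\leftarrow\ \mid v\in\mathbf y\cup\mathbf z\}\cup\{\ell\leftarrow w\mid\ell\in\mathrm{lit}(\mathbf z)\}\cup\{w\leftarrow\bar C\mid C\in\varphi\},\\ P&=Q\cup\{\leftarrow w\}\cup\{\leftarrow v,\bar v\mid v\in\mathbf x\}.\end{aligned}$$
By Lemma 1, it suffices to consider sets $F\subseteq H$ of facts as contexts. If $H$ contains complementary literals, take them as $F$. Then $Q\cup F$ has an answer set and $P\cup F$ has none. So a solution $H$ must be an assignment to $\mathbf x$.

For such an $H$, equivalence holds iff, for all $F\subseteq H$, no answer set of $Q\cup F$ contains $w$. An answer set containing $w$ has the form $F\cup J\cup\mathrm{lit}(\mathbf z)\cup\{w\}$ for an assignment $J$ to $\mathbf y$. This model is minimal iff, for every assignment $K$ to $\mathbf z$, the set $F\cup J\cup K$ contains some $\bar C$. If this holds for some $F\subseteq H$, it holds for $F=H$. So $H$ is a solution iff $\forall\mathbf y\exists\mathbf z\,\varphi$ is true under $H$.

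For normal programs, start from $\exists\mathbf x\forall\mathbf y\,(T_1\vee\dots\vee T_r)$, where the $T_i$ are conjunctions of literals. With new atoms $w,w_1,\dots,w_r$, let $Q$ consist of

- $v\leftarrow\mathit{not}\ \bar v$ and $\bar v\leftarrow\mathit{not}\ v$, for each $v\in\mathbf y$;
- $w_i\leftarrow\bar\ell$, for each $i$ and each literal $\ell$ of $T_i$;
- $w\leftarrow w_1,\dots,w_r$.

Define $P,V,B,k$ as before. Again a solution $H$ must be an assignment to $\mathbf x$. Some $Q\cup F$ with $F\subseteq H$ has an answer set containing $w$ iff some assignment to $\mathbf y$ falsifies all $T_i$ under $H$. So a solution exists iff the formula is true. $\square$

## 7 Conclusion

We have determined which combinations of $\langle H,B\rangle$-equivalences can hold between two finite propositional programs when local atoms are allowed. Table 1 collects the results.

| | positive | normal | disjunctive |
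|---|---|---|---|
| possible critical pairs | $\langle H,\emptyset\rangle$ | $\langle H,\emptyset\rangle$; $\langle H,\{b\}\rangle$ with $H\ne\emptyset$, $b\notin H$ | all prime pairs |
| local atoms needed (worst case) | $0$ | at most $5$ | $\gamma n\pm O(\log n)$ |
| Max-Head | $\Sigma^P_3$-complete | $\Sigma^P_2$-complete | $\Sigma^P_3$-complete |
| Max-Body | $\Pi^P_2$-complete | coNP-complete | $\Sigma^P_3$-complete |

*Table 1. Spectra over an interface of $n$ atoms.*

Several questions remain. For programs without local atoms, Corollary 1 gives all implications with a single conclusion, but Example 3 and Theorem 2 show that their spectra obey further constraints, which we have not characterized. We also do not know the optimal constant in Theorem 3. Finally, it would be interesting to describe the spectra of head-cycle-free programs, which lie between the normal and the disjunctive ones.
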